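\documentclass[reprint,notitlepage,amsmath,amssymb,aps,prx]{revtex4-1}

\usepackage{enumerate}
\usepackage{dsfont}
\usepackage{mathrsfs}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\ketbra}[1]{|{#1}\rangle\langle{#1}|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\id}{\mathds{1}}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Reliable error bars for quantum process tomography from convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An estimate of a quantum process can certify a device only if it comes with
error bars that are valid whatever the true process is. Thinh, Faist, Helsen,
Elkouss and Wehner obtained such error bars by showing that any set of channels
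of sufficiently high posterior weight becomes a confidence region once it is
slightly enlarged. Their proof combines a de Finetti-type operator inequality
with a covariant measurement on additional copies of a purified Choi state.
Here we prove their theorem, with its stated constants, using neither tool.
We shrink the convex set of all channels towards the true one, and compare
volumes and likelihoods. The argument also gives a stronger statement: for $n$
uses of a channel with $m$ real parameters, an enlargement by $\sqrt{m/(n+m)}$
in purified distance is enough at every confidence level.
\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

Quantum devices are characterized from finitely many measurement outcomes, so
every reconstruction of a state or a process is uncertain. A confidence region
expresses this uncertainty without any prior assumption. It is a set, computed
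from the data, that contains the true state or process with a prescribed
probability.

Several constructions are available. Some prescribe the form of the region, as
do likelihood-ratio regions~\cite{BK12}, confidence
polytopes~\cite{WSR19,KNF21}, regions around a linear
estimate~\cite{GK23} and confidence sequences~\cite{CBS26}. The construction of
Christandl and Renner~\cite{CR12,FR16} leaves the form to the user: \emph{any}
set of states of high enough posterior weight may be taken, and is then
enlarged. This freedom lets one adapt the region to a figure-of-merit. Thinh,
Faist, Helsen, Elkouss and Wehner~\cite{TFHEW} carried the construction over to
quantum processes. Their main theorem (Theorem~2 of Ref.~\cite{TFHEW})
establishes the correctness of the resulting \emph{channel-space method}.

The only proof of that theorem known to us is the original one, which follows
Ref.~\cite{CR12}. It rests on a version of the postselection
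inequality~\cite{CKR09} that respects the marginal constraint on Choi states,
and on a quantum measurement that approximately tests membership in the region.
Sharper inequalities with a fixed marginal have since been
found~\cite{Nahar24}, but they address only the first of these ingredients. In
this paper we dispense with both.

\textbf{Summary of main results:}
\begin{enumerate}[(i)]
\item We give a short, self-contained proof of the channel-space theorem of
Ref.~\cite{TFHEW}, for the same measure, experiments, regions and constants.
\item The proof shows that less posterior weight and a smaller enlargement
suffice. The enlargement has no logarithmic factor and does not depend on the
confidence level.
\item One further integration gives the confidence regions of Christandl and
Renner, on which the other estimator of Ref.~\cite{TFHEW} is built.
\end{enumerate}

The ingredients of the proof are known, and our contribution is to see that
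together they give the theorem. Shrinking a convex set towards a distinguished
point is the device by which Blum and Kalai~\cite{BlumKalai} analysed Cover's
universal portfolio~\cite{Cover}. Jandura and Tan~\cite{JT21} used a volume
bound of this kind to prove de Finetti theorems for conditional probability
distributions, and portfolio methods have also been used to build confidence
sequences (see Ref.~\cite{LT26} and references therein). That the Haar-induced
measure on channels is the Lebesgue measure was shown by Kukulski \emph{et
al.}~\cite{KNPPZ}; we include a proof. Finally, Kleijn~\cite{Kleijn} converts
credible sets into asymptotic confidence sets by comparing the true
distribution with a prior average over its neighbours, and our argument is a
finite-sample instance of that strategy.

Section~\ref{sec:setup} describes the setting. Section~\ref{sec:results}
presents the results and the idea of the proof, Section~\ref{sec:examples}
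evaluates the constants in two examples, and Section~\ref{sec:conclusion}
concludes. Formal statements and complete proofs are in the Appendices.

\section{\label{sec:setup}Setup and workflow}

An experimenter uses an unknown channel $\Lambda$ from $A$ to $B$ a total of
$n$ times and records a dataset $E$. The inputs may be states of $A$ alone
(\emph{prepare-and-measure}) or entangled with a reference
(\emph{ancilla-assisted}). We identify a channel with its Choi state. The
channels then form a convex body $\sC$ of real dimension
\begin{align}
m=d_A^2(d_B^2-1).
\end{align}
In both schemes the probability of the dataset is
\begin{align}
\cL(\Lambda|E)=\tr(\Lambda^{\otimes n}M_E)
\end{align}
for a known operator $M_E\geq0$.

The data are analysed in three steps. First, one forms the posterior
\begin{align}
\diff\nu_E(\Psi)=c_E^{-1}\cL(\Psi|E)\,\diff\nu(\Psi),
\end{align}
where $\nu$ is the Haar-induced measure on $\sC$ and $c_E$ is the
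normalization. Second, one chooses a set $R_E$ of high weight under $\nu_E$,
for instance a ball in diamond distance around the ideal gate. Third, one
reports the set $R_E^\delta$ of channels within purified distance $\delta$ of
some member of $R_E$.

\section{\label{sec:results}Main results}

\subsection{Confidence region estimators}

The procedure above has confidence level $1-\epsilon$ if
\begin{align}
\Pr_E[\Lambda\in R_E^\delta]\geq1-\epsilon
\quad\text{for every }\Lambda\in\sC,
\end{align}
where $E$ is distributed according to $\cL(\Lambda|E)$. The question is how much
weight and how much enlargement guarantee this. Put
\begin{align}
s=\binom{2n+d_A^2d_B^2-1}{d_A^2d_B^2-1}.
\label{eq:s}
\end{align}

\begin{theorem}[Thinh \emph{et al.}~\cite{TFHEW}, informal]
\label{thm:main}
Sets of posterior weight at least $1-\frac{\epsilon}{2}s^{-2}$, enlarged by
\begin{align}
\delta=\sqrt{\frac2n\left(\ln\frac2\epsilon+3\ln s\right)},
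\end{align}
have confidence level $1-\epsilon$.
\end{theorem}

We obtain this by setting $t=m/(n+m)$ in the following statement.

\begin{theorem}[informal]
\label{thm:tradeoff}
For any fixed $t\in(0,1)$, sets of posterior weight at least
$1-\epsilon\,t^m(1-t)^n$, enlarged by $\sqrt t$, have confidence level
$1-\epsilon$.
\end{theorem}

\subsection{Our proof}

Shrink the whole set of channels towards the true one:
\begin{align}
K_t=(1-t)\Lambda+t\,\sC .
\end{align}
Since $\nu$ is the Lebesgue measure, $K_t$ has measure $t^m$, even if $\Lambda$
lies on the boundary of $\sC$. Every $\Psi\in K_t$ satisfies
$\Psi\geq(1-t)\Lambda$. It is therefore within distance $\sqrt t$ of $\Lambda$,
and its likelihood is at least $(1-t)^n$ times that of $\Lambda$.

If the enlarged region misses $\Lambda$, then $R_E$ misses all of $K_t$, so
\begin{align}
t^m(1-t)^n\,\frac{\cL(\Lambda|E)}{c_E}\leq\nu_E(K_t)
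\leq\epsilon\,t^m(1-t)^n .
\label{eq:chain}
\end{align}
Each dataset on which the procedure fails thus has probability at most
$\epsilon c_E$. The numbers $c_E$ sum to one, and Theorem~\ref{thm:tradeoff}
follows.

In other words, the enlarged region always contains the set
$\{\Psi:\cL(\Psi|E)>\epsilon c_E\}$. This set is the classical mixture
likelihood-ratio confidence region~\cite{Robbins}, and sets of this form appear
in tomography in Refs.~\cite{BK12,Shang13}.

\subsection{Relation between the two proofs}

The proof in Ref.~\cite{TFHEW} purifies the Choi state and adjoins $n$ further
copies. It replaces the failure event by an outcome of Holevo's covariant
measurement on these copies, and bounds the error of this replacement. It then
dominates the $2n$-fold state by a Haar average, using Carath\'eodory's theorem
in the space of operators on the symmetric subspace. A second error estimate
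for the covariant measurement leads back to the posterior weight.

None of these steps occurs here. Their place is taken by
Eq.~\eqref{eq:chain}, together with the flatness of $\nu$, which is a fact about
a single random matrix and involves neither $n$ nor the data.

There is also a point concerning constants. The error estimates in the 2018
preprint of Ref.~\cite{TFHEW} use
$\sqrt{1-(\delta/2)^2}\leq e^{-\delta^2/2}$, which fails for small $\delta>0$.
The valid exponent $-\delta^2/8$ would double the enlargement. Our proof shows
that the theorem is nevertheless true as stated.

\section{\label{sec:examples}Application: Examples}

We evaluate both theorems at the sample sizes of the examples in
Ref.~\cite{TFHEW}, taking $\epsilon=10^{-2}$ and $t=m/(n+m)$. All figures are
computed from the formulas above and rounded.

\subsection{One-qubit example}

Here $n=45000$ and $m=12$. Theorem~\ref{thm:main} allows a weight of
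$10^{-127}$ outside $R_E$ and requires an enlargement of $0.139$.
Theorem~\ref{thm:tradeoff} allows a weight of $10^{-50}$ and requires an
enlargement of $0.016$.

\subsection{Two-qubit example}

Here $n=40500$ and $m=240$. The allowed weight rises from $10^{-1497}$ to
$10^{-641}$, and the enlargement falls from $0.505$ to $0.077$. The posterior is
the same in both theorems, so the sampling algorithm of Ref.~\cite{TFHEW} needs
no change.

\section{\label{sec:conclusion}Conclusions}

The channel-space method is reliable because the set of channels is convex, the
reference measure is flat, and probabilities are monotone in the operator
order. The marginal constraint on Choi states, which was the main obstacle in
the original proof, only fixes the exponent $m$ once flatness is known.

The weights required by Theorem~\ref{thm:tradeoff} are still very close to one,
so in practice the tail of the posterior must still be extrapolated from
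samples. We have not determined how far these weights can be lowered for
special regions, such as balls in diamond distance.

\onecolumngrid
\appendix

\section{\label{app:prelim}Notations \& preliminaries}

\subsection{Quantum processes and purified distance}

Let $\cH_A$ and $\cH_B$ have finite dimensions $d_A$ and $d_B$, and put
$N=d_Ad_B$. We identify the channels from $A$ to $B$ with their normalized Choi
states, which form the compact convex set
\begin{align}
\sC=\{\Psi_{AB}\geq0:\tr_B\Psi_{AB}=\id_A/d_A\}.
\end{align}
The marginal constraint defines an affine space of Hermitian matrices of real
dimension $m=N^2-d_A^2$. The set $\sC$ has nonempty interior in this space,
because it contains the positive definite matrix $\id/N$. We assume $d_B\geq2$,
so that $m\geq1$. (If $d_B=1$ there is a single channel, and every set of
positive weight contains it.)

The fidelity and the purified distance of two channels are those of their Choi
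states,
\begin{align}
F(\Lambda,\Psi)=\tr\sqrt{\Lambda^{1/2}\Psi\Lambda^{1/2}},\qquad
P(\Lambda,\Psi)=\sqrt{1-F(\Lambda,\Psi)^2}.
\end{align}
The enlargement of $R\subseteq\sC$ is
$R^\delta=\{\Lambda\in\sC:P(\Lambda,\Psi)\leq\delta\text{ for some }\Psi\in R\}$.

\subsection{Haar induced measure}

We use the measure of Ref.~\cite{TFHEW}. Let $A'B'$ be a copy of $AB$, and fix a
unit vector $\ket{\Psi_0}\in\cH_{ABA'B'}$ whose marginal on $A$ is $\id_A/d_A$.
Then $\nu$ is the law of the Choi state
\begin{align}
\tr_{A'B'}\big[U\ketbra{\Psi_0}U^\dagger\big],
\end{align}
where $U$ is a Haar-random unitary on $BA'B'$. Identity factors are omitted
throughout.

\subsection{The i.i.d.\ hypothesis}

As in Ref.~\cite{TFHEW}, the same channel acts independently in each of the
$n\geq1$ uses. All that we need from the experiment is that the probability of a
dataset $E$ satisfies
\begin{align}
\cL(\Lambda|E)=\tr(\Lambda^{\otimes n}M_E)\ \text{ with }M_E\geq0,
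\qquad \sum_E\cL(\Lambda|E)=1\ \text{ for all }\Lambda\in\sC .
\label{eq:model}
\end{align}
Both schemes have this form, with $M_E$ a tensor product over the rounds. A
prepare-and-measure round with input $\sigma$ and observed effect $Q$
contributes the factor $d_A\,\sigma^\intercal\otimes Q$. An ancilla-assisted
round with observed effect $Q$, whose pure input has marginal $\psi_P$ on the
reference $P\simeq A$, contributes $d_A\,\psi_P^{1/2}Q\,\psi_P^{1/2}$. Random or
adaptive choices of settings multiply $M_E$ by a nonnegative number. The same
expressions on $n$ systems cover joint inputs and collective measurements. For
continuous outcomes, read sums over $E$ as integrals.

We write $c_E=\int\cL(\Psi|E)\,\diff\nu(\Psi)$, so that $\sum_Ec_E=1$ by
Eq.~\eqref{eq:model}. For a measurable set $R\subseteq\sC$, the weight condition
$\nu_E(R)\geq1-\eta$ means
\begin{align}
\int_{\sC\setminus R}\cL(\Psi|E)\,\diff\nu(\Psi)\leq\eta\,c_E .
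\label{eq:weight}
\end{align}
In this form it also makes sense, and holds trivially, when $c_E=0$.

\section{\label{app:channel}The channel-space method}

In this Appendix we prove the following two statements for any experiment
satisfying Eq.~\eqref{eq:model}.

\begin{theorem*}[\ref{thm:main} of main text]
Let $\epsilon\in(0,1)$ and let $s$ be given by Eq.~\eqref{eq:s}. Suppose that the
measurable sets $R_E\subseteq\sC$ and the number $\delta>0$ satisfy
\begin{align}
\nu_E(R_E)\geq1-\frac\epsilon2\,s^{-2}\ \text{ for all }E,\qquad
\delta^2=\frac2n\left(\ln\frac2\epsilon+3\ln s\right).
\end{align}
Then $\Pr_E[\Lambda\in R_E^\delta]\geq1-\epsilon$ for every $\Lambda\in\sC$,
where $E$ has distribution $\cL(\Lambda|E)$.
\end{theorem*}

\begin{theorem*}[\ref{thm:tradeoff} of main text]
Let $\epsilon,t\in(0,1)$. Suppose that the measurable sets $R_E\subseteq\sC$
satisfy $\nu_E(R_E)\geq1-\epsilon\,t^m(1-t)^n$ for all $E$. Then
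$\Pr_E[\Lambda\in R_E^{\sqrt t}]\geq1-\epsilon$ for every $\Lambda\in\sC$.
\end{theorem*}

Two propositions prepare the proofs. The first is Proposition~3 of
Ref.~\cite{KNPPZ}. We derive it from the Gaussian model used there, so that
nothing is left to a citation.

\begin{proposition}
\label{prop:flat}
The measure $\nu$ is the normalized $m$-dimensional Lebesgue measure on $\sC$.
\end{proposition}

\begin{proof}
Let $\ket G\in\cH_{AB}\otimes\cH_{A'B'}$ have as its coefficients an $N\times N$
matrix $G$ of independent standard complex Gaussians. Put
\begin{align}
W=\tr_{A'B'}\ketbra G=GG^\dagger,\qquad Y=d_A\tr_BW,\qquad
\Psi=Y^{-1/2}WY^{-1/2},
\end{align}
where $Y>0$ almost surely. We compute the law of $\Psi$ in two ways.

The vector $Y^{-1/2}\ket G$ purifies $\Psi$. It has marginal $\id_A/d_A$, so it
differs from $\ket{\Psi_0}$ by a unitary on $BA'B'$. Its law is invariant under
such unitaries, since they preserve $Y$ and the law of $\ket G$. Applying an
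independent Haar-random $U$ therefore shows that it has the law of
$U\ket{\Psi_0}$. Hence $\Psi$ has law $\nu$.

On the other hand, $W$ has the Wishart density, proportional to $e^{-\tr W}$ on
the cone $W\geq0$~\cite{Goodman}. Indeed, the two Laplace transforms agree: for
$H\geq0$,
\begin{align}
\mathbb E\,e^{-\tr(HGG^\dagger)}=\det(\id+H)^{-N}
=\frac{\int_{W\geq0}e^{-\tr(HW)}e^{-\tr W}\,\diff W}
      {\int_{W\geq0}e^{-\tr W}\,\diff W}.
\end{align}
The first equality is a Gaussian integral for each column of $G$. The second
comes from the substitution $W\mapsto(\id+H)^{1/2}W(\id+H)^{1/2}$, whose
Jacobian is $\det(\id+H)^N$, as one sees in an eigenbasis of $H$.

Now $Y$ is a linear function of $W$, and $e^{-\tr W}=e^{-\tr Y/d_A}$ depends
only on $Y$. By Fubini's theorem, conditionally on $Y$ the matrix $W$ is uniform
on the slice $\{W\geq0:d_A\tr_BW=Y\}$. The invertible linear map
$W\mapsto Y^{-1/2}WY^{-1/2}$ carries this slice onto $\sC$. So $\Psi$ is uniform
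on $\sC$ conditionally on $Y$, and hence also unconditionally.
\end{proof}

\begin{proposition}
\label{prop:shrink}
For $\Lambda\in\sC$ and $t\in[0,1]$, let $K_t=(1-t)\Lambda+t\,\sC$. Then
$K_t\subseteq\sC$, and for all $\Psi\in K_t$ and all $E$,
\begin{align}
\nu(K_t)=t^m,\qquad
\cL(\Psi|E)\geq(1-t)^n\cL(\Lambda|E),\qquad
P(\Lambda,\Psi)\leq\sqrt t .
\end{align}
\end{proposition}

\begin{proof}
The inclusion holds by convexity. The set $K_t$ is a translate of $t\,\sC$, so
$\nu(K_t)=t^m$ by Proposition~\ref{prop:flat}. Write $\Psi=(1-t)\Lambda+t\Phi$
with $\Phi\in\sC$. Expanding $\Psi^{\otimes n}$ gives
$(1-t)^n\Lambda^{\otimes n}$ plus positive semidefinite terms, and the
likelihood bound follows from $M_E\geq0$. Finally,
$\Lambda^{1/2}\Psi\Lambda^{1/2}\geq(1-t)\Lambda^2$ and the square root is
operator monotone, so $F(\Lambda,\Psi)\geq\sqrt{1-t}\,\tr\Lambda=\sqrt{1-t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
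Fix $\Lambda$, and let $E$ be a dataset with $\Lambda\notin R_E^{\sqrt t}$. Every
point of $K_t$ is within distance $\sqrt t$ of $\Lambda$, so
$K_t\subseteq\sC\setminus R_E$. Proposition~\ref{prop:shrink} and
Eq.~\eqref{eq:weight} give
\begin{align}
t^m(1-t)^n\,\cL(\Lambda|E)\leq\int_{K_t}\cL(\Psi|E)\,\diff\nu(\Psi)
\leq\epsilon\,t^m(1-t)^n\,c_E .
\end{align}
Thus $\cL(\Lambda|E)\leq\epsilon c_E$. Summing over all such datasets yields
$\Pr_E[\Lambda\notin R_E^{\sqrt t}]\leq\epsilon\sum_Ec_E=\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $1\leq m\leq N^2-1$, we have $s\geq\binom{2n+m}{m}$. This binomial
coefficient is at least $\binom{n+m}{m}$, and also at least $2n+m\geq n+m+1$.
Take $t=m/(n+m)$, the point at which $u^m(1-u)^n$ is largest on $[0,1]$. Then
\begin{align}
e^{-nt}\geq t^m(1-t)^n\geq\int_0^1u^m(1-u)^n\,\diff u
=\frac{1}{(n+m+1)\binom{n+m}{m}}\geq s^{-2}.
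\end{align}
Because $t^m(1-t)^n\geq s^{-2}$, the sets $R_E$ satisfy the hypothesis of
Theorem~\ref{thm:tradeoff}. Because $e^{-nt}\geq s^{-2}$, we have
$t\leq\frac2n\ln s\leq\delta^2$, so $R_E^{\sqrt t}\subseteq R_E^\delta$. The
claim follows.
\end{proof}

\section{\label{app:state}The bipartite-state method}

The second estimator of Ref.~\cite{TFHEW} applies the confidence regions of
Christandl and Renner (Corollary~1 of Ref.~\cite{CR12}) to the output state of
an ancilla-assisted experiment. Their weight condition has $s^{-1}$ in place of
$s^{-2}$. We recover this result too, by using all the sets $K_t$ at once. This
Appendix is not needed for Theorems~\ref{thm:main} and~\ref{thm:tradeoff}.

A state in dimension $d$, bipartite or not, is a channel with $d_A=1$ and
$d_B=d$. In that case $\nu$ is the measure induced by Haar-random
purifications, which is the one used in Ref.~\cite{CR12}, and the $M_E$ are the
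effects of an arbitrary measurement on $n$ copies. The result of
Ref.~\cite{CR12} is therefore the case $d_A=1$ of the following statement.

\begin{theorem}
Theorem~\ref{thm:main} remains true with the conditions
\begin{align}
\nu_E(R_E)\geq1-\frac\epsilon2\,s^{-1}\ \text{ for all }E,\qquad
\delta^2=\frac2n\left(\ln\frac2\epsilon+2\ln s\right).
\end{align}
\end{theorem}

\begin{proof}
Fix $\Lambda$ and put $\tau=\min\{\delta^2,1\}$. Observe that
$K_t=\{\Psi\in\sC:\Psi\geq(1-t)\Lambda\}$. These sets increase with $t$, and each
$\Psi\in\sC$ has a least $t\in[0,1]$ with $\Psi\in K_t$, which we call
$u(\Psi)$. By Proposition~\ref{prop:shrink}, $u$ has distribution function
$t^m$ under $\nu$, and $\cL(\Psi|E)\geq(1-u(\Psi))^n\cL(\Lambda|E)$. Moreover,
\begin{align}
\int_{K_\tau}(1-u)^n\,\diff\nu=\int_0^\tau(1-t)^n\,mt^{m-1}\,\diff t
\geq\binom{n+m}{m}^{-1}-(1-\tau)^n
\geq\frac1s-e^{-n\delta^2}\geq\frac1{2s}.
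\end{align}
Here we used that the integral over $[0,1]$ equals $\binom{n+m}{m}^{-1}$, that
the part over $[\tau,1]$ is at most $(1-\tau)^n$, and that
$e^{-n\delta^2}=(\epsilon/2)^2s^{-4}$. If $\Lambda\notin R_E^\delta$, then
$K_\tau\subseteq\sC\setminus R_E$, and so
\begin{align}
\frac{\cL(\Lambda|E)}{2s}\leq\int_{K_\tau}\cL(\Psi|E)\,\diff\nu(\Psi)
\leq\frac{\epsilon\,c_E}{2s}.
\end{align}
Summing over these datasets bounds the failure probability by $\epsilon$.
\end{proof}

\end{document}
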